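\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square,comma,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\rv}[1]{\bm{#1}}
\newcommand{\EE}{\mathop{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\GC}{\mathfrak{G}}
\newcommand{\Dm}{D^{(m)}}
\newcommand{\Dp}{D^{\otimes}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Law}{Law}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{informal}[theorem]{Informal Theorem}
\newtheorem{definition}[theorem]{Definition}

\title{Uniform convergence for weakly dependent data\\ via a coupling with independent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

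\begin{abstract}
Dagan, Daskalakis, Dikkala and Jayanti bounded the generalization error of an arbitrary hypothesis class by its Gaussian complexity, for dependent samples with log-coefficient below $1/2$. Their proof rests on Talagrand's subGaussian comparison theorem and on concentration of measure under Dobrushin's condition. We give a short, elementary proof that needs neither. We construct an \emph{independent} sample in which each point, given the dependent sample, is a noisy copy of the corresponding dependent point. Jensen's inequality then transfers the textbook bounds for independent data. The same argument replaces the Gaussian complexity by the Rademacher complexity and allows any log-coefficient below $1$. In particular, it covers all high temperature pairwise Markov random fields, as those authors suspected should be possible.
\end{abstract}

\section{Introduction}

A learner who chooses a predictor by its training loss needs that loss to be accurate for all candidate predictors at once. For a hypothesis class $\cH$ and a sample $\rv S$, the quantity to control is $\sup_{h\in\cH}|L_{\rv S}(h)-L_D(h)|$, the largest gap between training loss and expected loss. When the examples are independent, a few lines of symmetrization bound it by the Rademacher complexity of the class \citep{BM02}.

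Examples collected at the nodes of a network are seldom independent. \citet{DDDJ19} modeled them by limiting the total influence that the other examples have on any one example. Their main uniform convergence theorem (Theorem~5.3 of the arXiv version, together with its general form, Theorem~5.4) measures this influence by the \emph{log-coefficient} $\alpha_{\log}$; see Definition~\ref{def:log}. It bounds the largest gap by the Gaussian complexity whenever $\alpha_{\log}<1/2$. The proof is much deeper than in the independent case. Symmetrizing a dependent sample produces dependent signs, and these are compared with Gaussians through the majorizing measure theorem.

We remove the dependence first and symmetrize afterwards, so that no comparison theorem for stochastic processes is needed.

\subsection{Our Results}

\noindent\textbf{Setting:} The sample $\rv S=(\rv s_1,\dots,\rv s_m)$ has joint law $\Dm$ and marginals $D_1,\dots,D_m$. In statements about learning, every marginal equals the test distribution $D$.

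\medskip
We prove the theorem of Dagan et al.\ in the following stronger form, made precise in Theorems~\ref{thm:main} and~\ref{thm:exp}.

\begin{informal}[Uniform Convergence]
If $\alpha_{\log}(\Dm)$ is bounded away from $1$, then the Rademacher bounds for independent data hold for $\rv S$ up to a constant factor, both in expectation and with high probability.
\end{informal}

The reason is the following coupling, presented as Theorem~\ref{thm:coupling}.

\begin{informal}[An Independent Noisy Copy]
Under the same assumption, there is a sample $\rv W$ with independent coordinates $\rv w_j\sim D_j$ such that, given $\rv S$, each $\rv w_j$ is distributed as a copy of $\rv s_j$ with some constant probability and as a fresh draw from $D_j$ otherwise.
\end{informal}

To build $\rv W$, reveal $\rv S$ one coordinate at a time. Step $k$ changes the conditional law of $\rv s_j$ by a signed measure $\Delta_{kj}$ of conditional mean zero. A point drawn from $D_j$ plus a multiple of $\Delta_{kj}$ therefore has law $D_j$ and is independent of the earlier steps. We match the steps $k$ to the coordinates $j$ at random and draw one such point per step. On average over the matching, coordinate $j$ receives a fixed fraction of each of its increments, and these increments add up to $\delta_{\rv s_j}-D_j$.

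\subsection{Organization}

Section~\ref{sec:related} reviews earlier work and credits the ideas we borrow. Section~\ref{sec:prelim} fixes notation and lists the classical facts we quote. The theorems are stated in Section~\ref{sec:uc} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:compare} compares the two proofs. Appendix~\ref{app:compression}, which the proofs do not use, comments on the separate sample compression theorem of Dagan et al.

\subsection{Related Work}\label{sec:related}

The log-coefficient and the theorem we reprove are due to \citet{DDDJ19}. The comparison theorem of \citet{Tal87} that they invoke has recently received new proofs and a convex order form; see \citet{Liu25}, \citet{vH25} and \citet{Zad26}. \citet{ST26} derive the convex order form very briefly from Talagrand's theorem. \citet{KC26} prove it directly, using estimation in Gaussian noise and optimal transport. Inserting such a proof into the argument of Dagan et al.\ is the simplest earlier route to their theorem that we know of.

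\citet{CLW26} obtain sharp uniform convergence rates for binary VC classes under Dobrushin's total variation condition, which is weaker than ours. They use packing bounds, chaining and an estimate for rare disagreements. Their main theorems are in terms of the VC dimension and do not give a complexity bound for arbitrary classes.

The closest coupling that we know of comes from smoothed online learning \citep{HRS21,BDGR22}. There, a sequence with bounded conditional densities is embedded, with high probability, in a logarithmically larger independent sample. Our coupling keeps the sample size and gives an exact identity for conditional laws. Comparing martingales with independent sums is also a classical theme \citep{KW92}.

Several of our steps adapt known ideas. The matrix $\sum_n A^n$ comes from the comparison theorem of \citet{Dob70}. \citet{Kul03} and \citet{CCKR07} bound Doob martingale increments by matrices of this kind in order to prove concentration. Lemma~\ref{lem:marginal} is an analogue of the walk bound of \citet{Fis67} for Ising correlations, and its one-step estimate is related to the cross-ratio contraction of \citet{Bir57}. Lemma~\ref{lem:rad} uses the Doeblin--Nummelin splitting \citep{Num78}. To our knowledge, Theorem~\ref{thm:coupling} and its proof by a random matching are new.

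\section{Preliminaries}\label{sec:prelim}

\paragraph{Notational Conventions}
Samples and their coordinates are set in bold. We write $[m]=\{1,\dots,m\}$, $\rv S_J=(\rv s_j)_{j\in J}$ and $\rv S_{-j}=\rv S_{[m]\setminus\{j\}}$. The point mass at $z$ is $\delta_z$, and $\Dp=D_1\otimes\dots\otimes D_m$ is the product of the marginals. An inequality between signed measures means that it holds on every measurable set. We put $\osc u=\sup u-\inf u$ and $D_jf=\int f\,dD_j$. Function classes are nonempty, and their members are integrable under each $D_j$. As usual, suprema over a class are assumed to be measurable.

\subsection{Learning}

Let $\cH$ be a class of maps from $\mathcal X$ to $\mathcal Y$, and let $\ell\colon\mathcal Y^2\to\mathbb R$ be a loss. Set $\ell_h(x,y)=\ell(h(x),y)$ and $\cL_\cH=\{\ell_h:h\in\cH\}$. The training and expected losses are $L_{\rv S}(h)=\frac1m\sum_j\ell_h(\rv s_j)$ and $L_D(h)=D\ell_h$.

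For a class $\cF$ of real functions on a measurable space $Z$, define the largest deviation and the Rademacher complexity by
\[
\Phi(S)=\sup_{f\in\cF}\frac1m\sum_{j=1}^m\bigl(f(s_j)-D_jf\bigr),
\qquad
\Rad_{\Dm}(\cF)=\EE\sup_{f\in\cF}\frac1m\sum_{j=1}^m\rv\sigma_jf(\rv s_j).
\]
Here $\rv S\sim\Dm$, and $\rv\sigma$ is uniform on $\{-1,1\}^m$ and independent of $\rv S$. The Gaussian complexity $\GC_{\Dm}(\cF)$ has independent standard Gaussians $\rv g_j$ in place of the signs. Writing $\rv g_j=\rv\sigma_j|\rv g_j|$ and averaging the absolute values inside the supremum gives
\begin{equation}\label{eq:RG}
\Rad_{\Dm}(\cF)\le\sqrt{\pi/2}\;\GC_{\Dm}(\cF).
\end{equation}

We quote two textbook facts about an \emph{independent} sample $\rv W\sim\Dp$; see \citet[Chapters~6 and~11]{BLM13}. The first is the symmetrization inequality,
\begin{equation}\label{eq:sym}
\EE\Phi(\rv W)\le2\,\Rad_{\Dp}(\cF).
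\end{equation}
The second is McDiarmid's inequality in its exponential moment form. If $|f|\le L$ for all $f\in\cF$, then each coordinate changes $\Phi$ by at most $2L/m$, and so
\begin{equation}\label{eq:mcd}
\EE e^{\lambda\Phi(\rv W)}\le\exp\Bigl(\lambda\EE\Phi(\rv W)+\frac{\lambda^2L^2}{2m}\Bigr)\qquad(\lambda>0).
\end{equation}
The only other result we quote is Birkhoff's theorem: a nonnegative square matrix whose rows and columns all sum to $1$ is a convex combination of permutation matrices \citep{Bir46}.

\subsection{Weakly dependent distributions}

\begin{definition}[Log-influence and log-coefficient; \citealp{DDDJ19}]\label{def:log}
Let $\rv S\sim\Dm$ have a positive density $P$ with respect to a product of $\sigma$-finite measures on $Z^m$. For $i\ne j$, set
\[
I_{ij}(\rv S)=\frac14\sup\log\frac{P(z_i,z_j,x)\,P(z_i',z_j',x)}{P(z_i',z_j,x)\,P(z_i,z_j',x)},
\]
where $z_i,z_i',z_j,z_j'$ range over $Z$ and $x$ ranges over the values of the other coordinates. Set $I_{ii}(\rv S)=0$ and $\alpha_{\log}(\Dm)=\max_i\sum_jI_{ij}(\rv S)$.\footnote{If the log-influences are finite, changing one coordinate at a time from a fixed point $z^0$ shows that $P(z)$ is within a constant factor of $\prod_iP(z_i,z^0_{-i})$. Hence each factor is integrable, and all marginal and conditional densities are positive and finite everywhere. If the definition is read with an essential supremum, the inequalities below are to be read almost everywhere.}
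\end{definition}

Thus $I_{ij}=I_{ji}$, and changing coordinate $i$ changes $\log P$ by a function whose oscillation in coordinate $j$ is at most $4I_{ij}$.

For a pairwise Markov random field, $P(z)\propto\exp\bigl(\sum_i\varphi_i(z_i)+\sum_{i<j}\psi_{ij}(z_i,z_j)\bigr)$, everything in the ratio cancels except four values of $\psi_{ij}$. Hence $\alpha_{\log}$ is at most the inverse temperature $\beta=\max_i\sum_{j\ne i}\sup|\psi_{ij}|$. The field is called \emph{high temperature} if $\beta<1$.

\section{Uniform Convergence for Log-Coefficient Below One}\label{sec:uc}

In this section and the next, we assume that $\alpha=\alpha_{\log}(\Dm)<1$ and put
\[
K=\frac{4e^{4\alpha}}{1-\alpha},\qquad C_\alpha=2e^{4\alpha}K=\frac{8e^{8\alpha}}{1-\alpha}.
\]

\begin{theorem}\label{thm:main}
Let $\rv S\sim\Dm$ have all marginals equal to $D$, and let the loss take values in $[-L,L]$. For every hypothesis class $\cH$ and every $t>0$,
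\[
\Pr\left[\sup_{h\in\cH}|L_{\rv S}(h)-L_D(h)|>C_\alpha\left(\Rad_{\Dm}(\cL_\cH)+\frac{Lt}{\sqrt m}\right)\right]\le2e^{-t^2/2}.
\]
For either one-sided deviation, the bound holds with $e^{-t^2/2}$ on the right.
\end{theorem}

The bound in expectation needs neither bounded functions nor equal marginals.

\begin{theorem}\label{thm:exp}
For $\rv S\sim\Dm$ and every class $\cF$ of real functions on $Z$,
\[
\EE\sup_{f\in\cF}\frac1m\sum_{j=1}^m\bigl(f(\rv s_j)-\EE f(\rv s_j)\bigr)\le C_\alpha\,\Rad_{\Dm}(\cF).
\]
\end{theorem}

For $\alpha<1/2$ we have $C_\alpha\le16e^4$. By \eqref{eq:RG}, these two statements therefore contain Theorems~5.3 and~5.4 of \citet{DDDJ19}, with a constant that stays bounded as $\alpha\to1/2$. They also apply to every pairwise field with $\beta<1$, which confirms the guess made after Theorem~5.3 there.

The factor $2$ in Theorem~\ref{thm:main} needs a comment. Dagan et al.\ also bound the two tails separately, but they print the two-sided bound as $e^{-t^2/2}$. For $t\ge1$, their form follows from ours at $2t$, since $2e^{-2t^2}\le e^{-t^2/2}$. For $t$ near $0$ the printed form cannot hold: with $m=1$ and a single hypothesis whose loss is uniform on $\{-L,L\}$, the complexity is $0$ and the deviation is always $L$. If the complexity is instead defined with an absolute value, our one-sided bound for $\cL_\cH\cup-\cL_\cH$ (Section~\ref{sec:pr-main}) gives their form for all $t>0$.

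Both theorems come from the following coupling, which involves no function class.

\begin{theorem}\label{thm:coupling}
There is a coupling of $\rv S\sim\Dm$ and $\rv W\sim\Dp$ such that, for every $j\in[m]$,
\[
\Law(\rv w_j\mid\rv S)=\frac1K\,\delta_{\rv s_j}+\Bigl(1-\frac1K\Bigr)D_j.
\]
\end{theorem}

\section{Proofs for Section~\ref{sec:uc}}\label{sec:proofs}

Section~\ref{sec:pr-prelim} proves two properties of log-influences, and Section~\ref{sec:pr-coupling} uses them to construct the coupling. Sections~\ref{sec:pr-exp} and~\ref{sec:pr-main} deduce the two bounds.

\subsection{Preliminaries: conditionals and marginals}\label{sec:pr-prelim}

\begin{lemma}\label{lem:ratio}
\textup{(a)} For any vector $\rv S$ as in Definition~\ref{def:log}, if $x$ and $x'$ differ only in coordinate $i\ne j$, then
\[
\Law(\rv s_j\mid\rv S_{-j}=x)\ge e^{-4I_{ij}(\rv S)}\Law(\rv s_j\mid\rv S_{-j}=x').
\]
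\textup{(b)} If $j\notin J$, then $e^{-4\alpha}D_j\le\Law(\rv s_j\mid\rv S_J)\le e^{4\alpha}D_j$.
\end{lemma}

\begin{proof}
(a) The logarithm of the ratio of the two densities has oscillation at most $4I_{ij}$. Its supremum is nonnegative, because both densities integrate to $1$. So it is at least $-4I_{ij}$ everywhere.

(b) Apply (a) one coordinate at a time. Any two of the measures $\Law(\rv s_j\mid\rv S_{-j}=x)$ are then within a factor $e^{4\alpha}$ of each other. Both $D_j$ and $\Law(\rv s_j\mid\rv S_J)$ are averages of these measures.
\end{proof}

Let $A=(I_{ij}(\rv S))_{i,j}$ and $B=\sum_{n\ge0}A^n$. The matrix $B$ is symmetric and nonnegative, its diagonal entries are at least $1$, and its row sums are at most $1/(1-\alpha)$. If a walk is weighted by the product of the entries of $A$ along it, then $B_{ij}$ is the total weight of the walks from $i$ to $j$.

\begin{lemma}\label{lem:marginal}
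For every $J\subseteq[m]$ and all distinct $i,j\in J$, we have $I_{ij}(\rv S_J)\le B_{ij}$.
\end{lemma}

\begin{proof}
We first integrate out a single coordinate $r\ne i,j$ and show that
\begin{equation}\label{eq:one-step}
I_{ij}(\rv S_{-r})\le I_{ij}(\rv S)+I_{ir}(\rv S)\,I_{rj}(\rv S).
\end{equation}
Fix two values of coordinate $i$, two values of coordinate $j$, and all coordinates outside $\{i,j,r\}$. The density then gives four functions $P_{00},P_{10},P_{01},P_{11}$ of $z_r$. Put $u=\log(P_{10}/P_{00})$ and $v=\log(P_{01}/P_{00})$. By Definition~\ref{def:log},
\[
\osc u\le4I_{ir},\qquad\osc v\le4I_{rj},\qquad P_{11}\le e^{4I_{ij}}P_{00}\,e^{u+v}.
\]
With $\phi(a,b)=\log\int P_{00}\,e^{au+bv}$, where the integral is over $z_r$, we get
\[
\log\frac{\int P_{11}\int P_{00}}{\int P_{10}\int P_{01}}-4I_{ij}
\le\phi(1,1)-\phi(1,0)-\phi(0,1)+\phi(0,0)
=\int_0^1\!\!\int_0^1\partial_a\partial_b\phi\;da\,db.
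\]
The integrand is the covariance of $u$ and $v$ under the density proportional to $P_{00}e^{au+bv}$. A standard deviation is at most half the oscillation, so this covariance is at most $4I_{ir}I_{rj}$. This proves \eqref{eq:one-step}.

Now remove the coordinates outside $J$ one at a time, applying \eqref{eq:one-step} to the current marginal. We claim that at each stage, the log-influence between two remaining indices is at most the total weight of the walks between them whose interior vertices have all been removed. At the start these walks are single edges, and the claim holds with equality. When $r$ is removed, the two terms in \eqref{eq:one-step} are bounded, by induction, by the weights of such walks that visit $r$ never and exactly once, respectively. The claim follows, and with it the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coupling}}\label{sec:pr-coupling}

The matrix $(1-\alpha)B$ is symmetric with row sums at most $1$. Increase its diagonal to obtain a matrix $M\ge(1-\alpha)B$ whose rows and columns all sum to $1$.

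\paragraph{The increments.}
Let $Q_{k,j}=\Law(\rv s_j\mid\rv s_1,\dots,\rv s_k)$ and $\Delta_{kj}=Q_{k,j}-Q_{k-1,j}$. The signed measure $\Delta_{kj}$ has total mass zero, depends only on $\rv s_1,\dots,\rv s_k$, and has mean zero given $\rv s_1,\dots,\rv s_{k-1}$. Also $\sum_{k=1}^m\Delta_{kj}=\delta_{\rv s_j}-D_j$. We claim that
\begin{equation}\label{eq:incr}
\Delta_{kj}\ge-KM_{kj}\,D_j.
\end{equation}

For $k>j$ we have $\Delta_{kj}=0$. For $k<j$, apply Lemma~\ref{lem:ratio}(a) to the vector $(\rv s_1,\dots,\rv s_k,\rv s_j)$. By Lemma~\ref{lem:marginal}, $Q_{k,j}$ is at least $e^{-4B_{kj}}$ times the measure obtained from it by giving $\rv s_k$ any other value. Averaging over that value, conditionally on $\rv s_1,\dots,\rv s_{k-1}$, gives
\[
Q_{k,j}\ge e^{-4B_{kj}}Q_{k-1,j}\ge(1-4B_{kj})\,Q_{k-1,j}.
\]
Thus $\Delta_{kj}\ge-4B_{kj}Q_{k-1,j}$. This also holds for $k=j$, because $B_{jj}\ge1$. In both cases $Q_{k-1,j}\le e^{4\alpha}D_j$ by Lemma~\ref{lem:ratio}(b), and $4e^{4\alpha}B_{kj}\le KM_{kj}$. This proves \eqref{eq:incr}.

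\paragraph{The matching.}
By \eqref{eq:incr},
\[
R_{k,j}=D_j+\frac{\Delta_{kj}}{KM_{kj}}
\]
is a probability measure. (If $M_{kj}=0$, then $\Delta_{kj}$ is nonnegative with mass zero, so it vanishes, and we set $R_{k,j}=D_j$.) By Birkhoff's theorem, there is a random permutation $\rv\pi$ of $[m]$, independent of $\rv S$, with $\Pr[\rv\pi(k)=j]=M_{kj}$. Given $\rv S$ and $\rv\pi$, draw independently
\[
\rv w_{\rv\pi(k)}\sim R_{k,\rv\pi(k)},\qquad k=1,\dots,m.
\]

For measurable sets $E_1,\dots,E_m$ and each possible value $\pi$ of $\rv\pi$,
\[
\Pr[\rv w_j\in E_j\text{ for all }j\mid\rv\pi=\pi]
=\EE\prod_{k=1}^mR_{k,\pi(k)}(E_{\pi(k)})
=\prod_{j=1}^mD_j(E_j).
\]
Indeed, the $k$th factor depends only on $\rv s_1,\dots,\rv s_k$ and has mean $D_{\pi(k)}(E_{\pi(k)})$ given $\rv s_1,\dots,\rv s_{k-1}$, so we may integrate out $\rv s_m,\dots,\rv s_1$ in turn. Hence $\rv W\sim\Dp$. Averaging over $\rv\pi$ instead of $\rv S$ gives
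\[
\Law(\rv w_j\mid\rv S)=\sum_{k=1}^mM_{kj}R_{k,j}=D_j+\frac1K\sum_{k=1}^m\Delta_{kj}=D_j+\frac1K(\delta_{\rv s_j}-D_j),
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:exp}}\label{sec:pr-exp}

Under the coupling, $f(\rv s_j)-D_jf=K\,\EE[f(\rv w_j)-D_jf\mid\rv S]$ for all $f$ and $j$. Summing over $j$ and moving the supremum inside the expectation gives
\begin{equation}\label{eq:transfer}
\Phi(\rv S)\le K\,\EE[\Phi(\rv W)\mid\rv S].
\end{equation}
By \eqref{eq:sym}, $\EE\Phi(\rv S)\le2K\,\Rad_{\Dp}(\cF)$. The next lemma returns to the complexity under $\Dm$ and completes the proof.

\begin{lemma}\label{lem:rad}
$\Rad_{\Dp}(\cF)\le e^{4\alpha}\,\Rad_{\Dm}(\cF)$.
\end{lemma}

\begin{proof}
Let $\theta=e^{-4\alpha}$. By Lemma~\ref{lem:ratio}(b), $Q_{j-1,j}=\theta D_j+(1-\theta)Q'_j$ for a probability measure $Q'_j$ depending on $\rv s_1,\dots,\rv s_{j-1}$. Start afresh from $\rv W\sim\Dp$ and independent uniform signs $\rv\sigma$. For $j=1,\dots,m$, toss an independent coin. With probability $\theta$, set $(\rv s_j,\rv\sigma'_j)=(\rv w_j,\rv\sigma_j)$. Otherwise draw $\rv s_j\sim Q'_j$ and let $\rv\sigma'_j$ be a new uniform sign.

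Then $\rv S\sim\Dm$, the vector $\rv\sigma'$ is uniform and independent of $\rv S$, and
\[
\theta\,\rv\sigma_jf(\rv w_j)=\EE[\rv\sigma'_jf(\rv s_j)\mid\rv W,\rv\sigma].
\]
Sum over $j$, move the supremum over $f$ inside the conditional expectation, and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pr-main}

Let $\cF$ be any class of functions bounded by $L>0$ in absolute value. By \eqref{eq:transfer} and Jensen's inequality, $\EE e^{\lambda\Phi(\rv S)/K}\le\EE e^{\lambda\Phi(\rv W)}$ for $\lambda>0$. Apply \eqref{eq:mcd} and Markov's inequality with $\lambda=t\sqrt m/L$ to get
\[
\Pr\left[\Phi(\rv S)>K\,\EE\Phi(\rv W)+\frac{KLt}{\sqrt m}\right]\le e^{-t^2/2}.
\]
Here $K\le C_\alpha$, and $K\,\EE\Phi(\rv W)\le C_\alpha\Rad_{\Dm}(\cF)$ by \eqref{eq:sym} and Lemma~\ref{lem:rad}. The classes $\cL_\cH$ and $-\cL_\cH$ have the same complexity and give the two one-sided bounds. A union bound gives the two-sided one.\qed

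\section{Comparison to the Earlier Proof}\label{sec:compare}

\citet{DDDJ19} shuffle two copies of the dependent sample and condition on the result. The signs that record the shuffle have log-coefficient at most $2\alpha$, which is the source of the threshold $1/2$. The signs are subGaussian by a comparison of log-influences with total variation influences, followed by the concentration theorem for Dobrushin measures. Talagrand's theorem replaces the signs by Gaussians, and a further lemma undoes the shuffle. A second use of Dobrushin concentration gives the tail bound. The recent proofs of Talagrand's theorem shorten one of these inputs and leave the other steps in place.

Section~\ref{sec:proofs} replaces this argument \emph{together with} the proofs of its two substantial inputs. It contains no chaining, Gaussian process, information inequality or Markov chain, and it quotes no theorem about dependent variables. Its one calculation beyond Jensen's inequality and ratio bounds is the covariance estimate in \eqref{eq:one-step}.

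We have not optimized the constants. The proof uses log-influences in an essential way, since \eqref{eq:incr} is a multiplicative bound that total variation influences do not supply. It therefore does not recover the results of \citet{CLW26}.

\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2002)]{BM02}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.}, 3:463--482, 2002.

\bibitem[Birkhoff(1946)]{Bir46}
G.~Birkhoff. Tres observaciones sobre el \'algebra lineal. \emph{Univ. Nac. Tucum\'an Rev. Ser. A}, 5:147--151, 1946.

\bibitem[Birkhoff(1957)]{Bir57}
G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem[Block et~al.(2022)]{BDGR22}
A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. arXiv:2202.04690, 2022.

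\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chazottes et~al.(2007)]{CCKR07}
J.-R. Chazottes, P.~Collet, C.~K\"ulske, and F.~Redig. Concentration inequalities for random fields via coupling. \emph{Probab. Theory Related Fields}, 137:201--225, 2007.

\bibitem[Chen et~al.(2026)]{CLW26}
Z.~Chen, Y.~Liang, and X.~Wang. Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970, 2026.

\bibitem[Dagan et~al.(2019)]{DDDJ19}
Y.~Dagan, C.~Daskalakis, N.~Dikkala, and S.~Jayanti. Learning from weakly dependent data under Dobrushin's condition. In \emph{COLT}, PMLR 99:914--928, 2019. Full version: arXiv:1906.09247.

\bibitem[Dobrushin(1970)]{Dob70}
R.~L. Dobrushin. Prescribing a system of random variables by conditional distributions. \emph{Theory Probab. Appl.}, 15:458--486, 1970.

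\bibitem[Fisher(1967)]{Fis67}
M.~E. Fisher. Critical temperatures of anisotropic Ising lattices. II. General upper bounds. \emph{Phys. Rev.}, 162:480--485, 1967.

\bibitem[Haghtalab et~al.(2021)]{HRS21}
N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. arXiv:2102.08446, 2021.

\bibitem[Khribch and Ch\'erief-Abdellatif(2026)]{KC26}
E.~M. Khribch and B.-E. Ch\'erief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.

\bibitem[K\"ulske(2003)]{Kul03}
C.~K\"ulske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. \emph{Comm. Math. Phys.}, 239:29--51, 2003.

\bibitem[Kwapie\'n and Woyczy\'nski(1992)]{KW92}
S.~Kwapie\'n and W.~A. Woyczy\'nski. \emph{Random Series and Stochastic Integrals: Single and Multiple}. Birkh\"auser, 1992.

\bibitem[Liu(2025)]{Liu25}
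J.~Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

\bibitem[Nummelin(1978)]{Num78}
E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete}, 43:309--318, 1978.

\bibitem[Song and Talagrand(2026)]{ST26}
A.~Song and M.~Talagrand. A very short proof of the subgaussian convex-order comparison theorem. arXiv:2610.07876, 2026.

\bibitem[Talagrand(1987)]{Tal87}
M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Math.}, 159:99--149, 1987.

\bibitem[van Handel(2025)]{vH25}
R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

\bibitem[Zadik(2026)]{Zad26}
I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

\end{thebibliography}

\appendix

\section{A Remark on the Sample Compression Theorem}\label{app:compression}

Theorem~4.5 of \citet{DDDJ19} is independent of their uniform convergence theorem, and we do not reprove it. It concerns a compression scheme $(\kappa,\rho)$. The map $\kappa$ selects a $k$-tuple of examples, and $\rho$ turns the tuple into a predictor whose training error is at most that of every $h\in\cH$. The hypothesis is that the total variation influences \emph{into} each coordinate sum to at most $a<1$. For fixed $k$, $a$ and $\varepsilon$, the theorem makes the probability of excess risk $\varepsilon$ exponentially small in $m$. Its proof (Lemma~4.9 there) also uses a bound on the influences \emph{out of} each coordinate. The following example shows that some additional hypothesis is needed.

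Let $\mu$ be the law of a pair $(x,y)$, with $x$ uniform on $[m^3]$ and $y$ an independent Bernoulli$(0.4)$ bit. Example $\rv s_j$ consists of a pair $\rv p_j=(\rv x_j,\rv y_j)$, a flag $\rv b_j$, and a list of pairs $\rv q_{j,1},\dots,\rv q_{j,m}$. Its label is $\rv y_j$, and the rest is its feature. Draw all pairs from $\mu$ and all flags from Bernoulli$(1/m)$, independently. Then, if $\rv b_1=1$, overwrite $\rv q_{1,j}$ by $\rv p_j$ with probability $0.9$, independently for $j=2,\dots,m$.

All the examples have the same marginal. For $j\ge2$, the influence of $\rv s_j$ on $\rv s_1$ is at most $0.9/m$. The conditional law of $\rv s_j$ given the others depends only on $\rv s_1$: the pair $\rv p_j$ has law $\mu$ if $\rv b_1=0$, and law $0.9\,\delta_{\rv q_{1,j}}+0.1\,\mu$ if $\rv b_1=1$. Hence $a=0.9$.

Let $\cH$ contain only the zero predictor, whose risk under the $0/1$ loss is $0.4$. Fix a total order on examples. If $s\ge s'$, let $\rho(s,s')$ be the zero predictor. If $s<s'$, let it look up $x$ in the lists of $s$ and $s'$ and return the first label found, or $1$ if there is none. Let $\kappa$ output $\rv s_1,\rv s_2$ in the order that gives the smaller training error. This is a compression scheme of size $2$.

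Given $\rv b_1=1$, with probability tending to one, the lookup predictor is correct on at least $0.8m$ training examples and the zero predictor on at most $0.7m$. The scheme then returns the lookup predictor, whose risk is at least $0.6(1-2/m^2)$. So for large $m$ the excess risk exceeds $0.1$ with probability at least $1/(2m)$, which is not exponentially small.

\end{document}
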